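# A sharp threshold for REML estimation in Gaussian kernel machine regression with a small unknown scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel machine regression represents the effect of a gene pathway by a Gaussian process with variance $\tau$ and kernel scale $\rho$. These parameters and the error variance $\sigma^2$ are estimated by restricted maximum likelihood (REML). Kim, Pang and Zhao (2013) gave consistency, a $\sqrt n$ rate and normal or mixed normal limits under regularity conditions that fail at $\tau=0$, where $\rho$ is not identified. We find the limit law of the global REML maximizer over $\tau\ge0$, $\sigma^2>0$, $0<\rho\le\bar\rho$ without those conditions.

We assume a fixed number $p$ of genes, an independent design with a bounded, compactly supported and mildly regular density, and a bounded true ratio $\tau/\sigma^2$. Either $\tau=0$, or the true scale lies between $n^{-4/p}$ and $1$ with a slowly growing margin at both ends. The second case includes fixed parameters on a growing domain.

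The outcome is decided by an explicit signal strength $s_n$. The estimators of $\tau$ and $\rho$ are consistent in ratio if and only if $s_n-\sqrt{2\log\log n}\to\infty$, and the estimator is then asymptotically normal with the inverse information as its covariance. If this difference tends to a finite $\kappa$, REML locates the scale with probability tending to $\Phi(\kappa)$, and no estimator does better in the minimax sense. At $\tau=0$ the estimator of $\tau$ converges at a random polynomial rate with a uniformly distributed exponent. The restricted likelihood ratio statistic then has a Gumbel limit after centering.

**Keywords:** Boundary parameter; Gaussian random process; Kernel machine; Nonidentifiability; Pathway analysis; Restricted maximum likelihood

## 1. Introduction

Genes in a pathway may affect a clinical outcome jointly even when no single gene has a visible effect. Liu et al. (2007) modeled such an effect by a kernel machine and estimated its variance and scale by REML. Kim et al. (2013), hereafter KPZ, studied the large sample behavior of this estimator. Their Theorems 1–3 give consistency, a $\sqrt n$ rate, and a limit that is normal at interior points and a mixture of normals on the boundary. These theorems assume an identifiable model with nondegenerate information. As KPZ note in their Theorem 5, identifiability is lost as $\tau\to0$ or $\rho\to0$. Yet these are the regions in which a pathway is tested.

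Much is known at fixed interior parameters. Mardia and Marshall (1984), Cressie and Lahiri (1993, 1996) and Bachoc (2014) treat increasing domains. Chang et al. (2017) treat intermediate growth of the domain for a one-dimensional exponential covariance. The closest result for the Gaussian kernel is that of Qaqish et al. (2026). For a fixed domain, zero mean and a compact parameter set in $(0,\infty)^3$, they prove that maximum likelihood is asymptotically normal. Their minimax rates for the variance and the scale are $(\log n/\log\log n)^{-p/2}$ and $(\log n/\log\log n)^{-(p+2)/2}$. Their assumptions keep both $\tau$ and $\rho$ away from zero.

On the boundary, Self and Liang (1987) require identifiability, and Crainiceanu and Ruppert (2004) take the kernel as known. Davies (1977) and Andrews (2001) allow an unidentified parameter in a compact set. For normal mixtures, a noncompact range makes the likelihood ratio diverge at the rate $\log\log n$ (Hartigan, 1985; Liu and Shao, 2004), with consequences for power (Hall and Stewart, 2005; Azaïs et al., 2006). A similar price for an unknown bandwidth appears in adaptive testing (Spokoiny, 1996), and Li and Yuan (2019) obtain it for Gaussian kernel tests. These papers suggest the role of $\log\log n$ below, but they do not describe the REML estimator.

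Our goal is to replace the three theorems of KPZ by results that hold at the boundary, in the interior, and across the transition. The regularity conditions are replaced by the explicit conditions C1 and C2 below, and $\rho$ is not bounded from below. We obtain the exact threshold for consistency and the limit law above, at and below it. We also show that REML is optimal at the threshold. The dimension $p$ is fixed throughout. The fixed-domain interior case of Qaqish et al. (2026) lies outside C2 and is not reproved.

Section 2 describes the model and the conditions. Section 3 gives the properties of the estimator, and Section 4 applies them to testing. Section 5 discusses limitations. The proofs are in Appendix A.

## 2. Semiparametric regression

The model is
$$Y=X\beta+\mathbf r(Z)+\epsilon ,$$
where $X$ is an $n\times q$ matrix of covariates and $Z=[z_1,\dots,z_n]$ holds the expression vectors $z_i\in\mathbb R^p$. Given $(X,Z)$, the vectors $\mathbf r(Z)\sim N(0,\tau K_\rho)$ and $\epsilon\sim N(0,\sigma^2I)$ are independent, and
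$$(K_\rho)_{ij}=\exp(-|z_i-z_j|^2/\rho).$$
Write $\theta=(\tau,\rho,\sigma^2)$, and let $v=\tau+\sigma^2$ be the total variance.

Let $m=n-q$, and let $Q$ be an $n\times m$ matrix with orthonormal columns and $Q^TX=0$. Put $y=Q^TY$ and $\Sigma(\theta)=\sigma^2I+\tau Q^TK_\rho Q$. Up to a constant, the profile REML criterion of KPZ is the log likelihood of $y$ (Harville, 1974),
$$l(\theta)=-\tfrac12\log|\Sigma(\theta)|-\tfrac12y^T\Sigma(\theta)^{-1}y .$$
Let $\hat\theta$ be any measurable maximizer of $l$ over
$$\Omega=\{\tau\ge0,\ 0<\rho\le\bar\rho,\ \sigma^2>0\},$$
where $\bar\rho$ is an arbitrary fixed number. Let $\mathcal I_n$ be the Fisher information of $y$, given $(X,Z)$, at the true value $\theta_n=(\tau_n,\rho_n,\sigma_n^2)$. The restricted likelihood ratio statistic for $\tau=0$ is
$$D_n=2\Big(\sup_\Omega l-l_0\Big),\qquad l_0=\sup_{\tau=0}l .$$

Set $L=\log\log n$. We use two conditions.

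**C1.** The numbers $p\ge1$ and $q\ge0$ are fixed, and $X$ has rank $q$. It may depend on $Z$. The $z_i$ are independent with a bounded density $f$ of bounded support, and $\int\{f(z+t)-f(z)\}^2dz\le C|t|^{\alpha_0}$ for some $\alpha_0>0$.

**C2.** The ratio $\tau_n/\sigma_n^2$ is bounded. Either $\tau_n=0$ or
$$L^3\le-\log\rho_n\le(4/p)\log n-L^3 .$$

The uniform design used in the simulations of KPZ satisfies C1. The scale $n^{-4/p}$ is the order of the smallest squared distance between design points.

Define
$$\nu(\rho)=\frac{n\|f\|_2}{\sqrt2}\Big(\frac{\pi\rho}2\Big)^{p/4},\qquad s_n=\frac{\tau_n\nu(\rho_n)}{v_n},\qquad S_n=\min(s_n,\rho_n^{-p/4}),$$
$$b_n=\sqrt{2L},\qquad d_n=2L-\log(2\pi^2p).$$
We call $s_n$ the signal strength. Whenever $\kappa$ appears, we assume that $s_n-b_n\to\kappa\in[-\infty,\infty]$. This always holds along subsequences, and $\tau_n=0$ gives $\kappa=-\infty$.

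## 3. Asymptotic properties

We treat consistency first, then rates, limit distributions and optimality. Below, $\Phi$ is the standard normal distribution function. The variables $N_0,N_1,N_2,U,G$ are independent. The $N_i$ are standard normal, $U$ is uniform on $(0,1)$, and $P(G\le x)=\exp(-e^{-x})$.

**Theorem 1.** *Assume C1 and C2. With probability tending to one, $l$ attains its supremum on $\Omega$ and $\hat\tau>0$. Both $(\hat\tau-\tau_n)/v_n$ and $(\hat\sigma^2-\sigma_n^2)/v_n$ tend to zero in probability. If $\tau_n>0$, then for every $\varepsilon>0$,*
$$P\{|\log(\hat\tau/\tau_n)|+|\log(\hat\rho/\rho_n)|\le\varepsilon\}\to\Phi(\kappa).$$
*Hence $(\hat\tau/\tau_n,\hat\rho/\rho_n)\to(1,1)$ in probability if and only if $s_n-b_n\to\infty$.*

The rate of convergence is generally not $\sqrt n$, and on the boundary it is random.

**Theorem 2.** *Assume C1 and C2.*

*(2.1) If $\kappa=\infty$, there is a constant $C$ such that $\hat\tau/\tau_n-1$ and $\hat\rho/\rho_n-1$ are both $O_p\{(\log n)^C/S_n\}$, and neither is $O_p\{(\log n)^{-C}/S_n\}$.*

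*(2.2) If $\tau_n=0$ and $\sigma_n^2=\sigma^2$, then*
$$\Big(\frac{\log\hat\tau}{\log n},\frac{\log\hat\rho}{\log n}\Big)\Rightarrow\Big(-(1-U),\,-\frac{4U}p\Big),$$
*and for every real $x$,*
$$P\{\sqrt n(\hat\sigma^2-\sigma^2)\le x\}\to\frac12+\frac12\Phi\Big(\frac x{\sqrt2\,\sigma^2}\Big).$$
*Neither $\hat\tau$ nor $\hat\sigma^2-\sigma^2$ is $O_p(n^{-\varepsilon})$ for any $\varepsilon>0$.*

Thus, when the pathway has no effect, half of the mass of $\sqrt n(\hat\sigma^2-\sigma^2)$ escapes to $-\infty$.

Part (2.1) covers a fixed interior parameter observed at the points $n^{\gamma/p}z_i$, for any $0<\gamma<2$. After rescaling the points and the search range, $\rho_n$ is proportional to $n^{-2\gamma/p}$. Up to logarithmic factors the rate is then $n^{-\min(\gamma,2-\gamma)/2}$. The exponent $1/2$ occurs only at $\gamma=1$, the usual increasing domain.

For the limit distribution, let $\mathcal A_n=\{|\log(\hat\rho/\rho_n)|\le1\}$ be the event that the scale is located. We take it to be empty when $\tau_n=0$. Put $T_n=\sqrt{n/2}\,(\hat v/v_n-1)$.

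**Theorem 3.** *Under C1 and C2, $P(\mathcal A_n)\to\Phi(\kappa)$, and the following hold.*

*(3.1) If $\kappa=\infty$, then $\mathcal I_n^{1/2}(\hat\theta-\theta_n)\Rightarrow N(0,I_3)$.*

*(3.2) If $\kappa$ is finite, then conditionally on $\mathcal A_n$,*
$$\Big(T_n,\ s_n\big(\tfrac{\hat\tau}{\tau_n}-1\big),\ s_n\big(\tfrac{\hat\rho}{\rho_n}-1\big)\Big)$$
*converges in law to $\big(N_0,\ N_1-\sqrt{p/2}\,N_2,\ \sqrt{8/p}\,N_2\big)$ conditioned on $N_1>-\kappa$.*

*(3.3) If $\kappa<\infty$, then conditionally on the complement of $\mathcal A_n$,*
$$\Big(T_n,\ -\frac{p\log\hat\rho}{4\log n},\ D_n-d_n\Big)\Rightarrow(N_0,\,U,\,2G),\qquad \frac{\hat\tau\,\nu(\hat\rho)}{v_n}=b_n+o_p(1).$$

The likelihood has one peak near the true scale and many peaks caused by noise. On the scale of $\sqrt{2(l-l_0)}$, the first has height about $s_n+N_1$ and the highest of the others has height about $b_n$. Theorem 3 describes which one wins.

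The resulting threshold applies to every estimator. Fix $0<\gamma_1<\gamma_2<4/p$ and a real $\kappa$, and let
$$\Theta_n(\kappa)=\{\theta:\ v=1,\ n^{-\gamma_2}\le\rho\le n^{-\gamma_1},\ \tau\nu(\rho)=b_n+\kappa\}.$$

**Theorem 4.** *Under C1, every estimator $\tilde\rho$, even one that uses $\beta$, $f$ and $\kappa$, satisfies*
$$\limsup_n\inf_{\theta\in\Theta_n(\kappa)}P_\theta\{|\log(\tilde\rho/\rho)|\le1\}\le\Phi(\kappa).$$
*For the REML estimator the infimum converges to $\Phi(\kappa)$.*

Theorems 1–3 are proved in Appendices A.1–A.7, and Theorem 4 in Appendix A.8.

## 4. Test for the nonparametric function

Consider $H_0:\tau=0$. By (3.3), $D_n\to\infty$ under $H_0$ when $\rho$ is estimated over $(0,\bar\rho]$. Any fixed critical value therefore has size tending to one. This includes the value from the mixture $0.5\chi^2_0+0.5\chi^2_1$ in Section 4.1 of KPZ. The next result gives the correct calibration.

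**Theorem 5.** *Assume C1 and C2, and let $0<\alpha<1$. The test that rejects when*
$$D_n>d_n-2\log\{-\log(1-\alpha)\}$$
*has asymptotic size $\alpha$, and its power tends to $\alpha+(1-\alpha)\Phi(\kappa)$. For finite $\kappa$, no test of asymptotic level $\alpha$ has a larger limiting minimum power over $\Theta_n(\kappa)$.*

The proof is in Appendix A.8. Under $H_0$, the law of $D_n$ given $(X,Z)$ does not depend on $(\beta,\sigma^2)$. In small samples the critical value can therefore be simulated.

## 5. Discussion

We have described the global REML maximizer from a null pathway effect to a strong one, under C1 and C2. A single comparison, of $s_n$ with $\sqrt{2\log\log n}$, determines whether normal theory applies.

Several restrictions remain. The case $p\gg n$, which motivated KPZ, is not covered. The upper bound $\bar\rho$ excludes the limit in which the Gaussian kernel degenerates to a polynomial kernel. The rates in (2.1) are determined only up to powers of $\log n$, although the normalization in (3.1) is exact. Finally, limits involving $\log\log n$ are approached slowly, and we have not studied their numerical accuracy.

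## Appendix A. Technical complements

### A.1. Notation

By scale equivariance we take $v_n=1$. We write $\theta_*,s_*,S,\Sigma_*$ for $\theta_n,s_n,S_n,\Sigma(\theta_n)$. By C2, $\Sigma_*\succeq cI$. Also $\operatorname{tr}\Sigma_*\le n$. Terms involving $\rho_*$ are omitted when $\tau_*=0$. Let $y=\Sigma_*^{1/2}g$ with $g\sim N(0,I_m)$, and put
$$u=\log\rho,\quad \partial=\partial/\partial u,\quad J_\rho=Q^T(K_\rho-I)Q,\quad R(t)=\cosh(t/2)^{-p/2}.$$
Then $\Sigma(\theta)=vI+\tau J_\rho$ and $R''(0)=-p/8$. We write $J_*$ for $J_{\rho_*}$.

The positive constants $c,C$ may change from line to line, as may the following quantities.

- $M_n$ is a quantity that is $O\{(\log n)^k\}$ for some $k$.
- $\delta_n$ is *negligible*, meaning $O\{(\log n)^{-k}\}$ for every $k$.
- A number or a matrix norm is *tiny* if it is $O(n^{-k})$ for every $k$.

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mu_1\ge\mu_2\ge\cdots$ denote eigenvalues. We often use the interlacing $\mu_{j+q}(B)\le\mu_j(Q^TBQ)\le\mu_j(B)$. We also use that $\pm B\preceq B'$ implies $\|B\|_F\le\|B'\|_F$.

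Put
$$\rho_0=n^{-4/p}e^{-2L^2},\quad\rho_1=n^{-4/p}e^{L^2},\quad\rho_2=e^{-L^2},\quad k_n=\lceil e^{(p+1)L^2}\rceil .$$
A scale is *fine* if $\rho\le\rho_1$, *central* if $\rho_1\le\rho\le\rho_2$, and *coarse* if $\rho_2\le\rho\le\bar\rho$.

By passing to subsequences, we may assume that the signal is either *weak*, $s_*\le M_n$, or *strong*, meaning that $1/s_*$ is negligible. In the strong case $1/S$ is also negligible and $\kappa=\infty$.

### A.2. Kernel matrices

**Lemma 1.** *For any design in the support of $f$ and any $\rho\le\bar\rho$:*

*(a) $K_\rho\succeq(\rho/\bar\rho)^{p/2}K_{\bar\rho}$.*

*(b) If $T\ge10$, $|\log(\rho'/\rho)|\le1/T$ and $j\le2$, then $\pm\partial^jK_{\rho'}\preceq C(T^jK_\rho+e^{-T/4}K_{\rho/2})$.*

*(c) All but $C\rho^{-p/2}(\log n)^p$ eigenvalues of $K_\rho$ are tiny, uniformly in $\rho$.*

*Proof.* The kernel has spectral density $\varphi_\rho(\omega)=(\rho/4\pi)^{p/2}e^{-t}$, where $t=\rho|\omega|^2/4$. A pointwise inequality between spectral densities gives the same inequality between the matrices. This proves (a).

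For (b), $\partial^j\varphi_{\rho'}$ is $\varphi_{\rho'}$ times a polynomial of degree $j$ in $t\rho'/\rho$. Its modulus is at most $CT^j\varphi_\rho$ when $t\le T$, and at most $Ce^{-T/4}\varphi_{\rho/2}$ when $t>T$.

For (c), $K_\rho$ is the Gram matrix of the functions $e^{i\omega\cdot z_j}$ in $L^2(\varphi_\rho)$. Cover the support by $C\rho^{-p/2}$ cubes of side $\sqrt\rho$. In each cube, expand $e^{i\omega\cdot z}$ about the center, keeping terms of degree less than $k=\lceil\log n\rceil$. These approximations span at most $k^p$ dimensions per cube. The remainder has norm at most $C^k/\sqrt{k!}$, which is tiny. ∎

**Lemma 2.** *The following hold with probability tending to one.*

*(a) For all $\rho\le\bar\rho$, $\|K_\rho\|\le C(n\rho^{p/2}+\log n)$. For any fixed $j$, $\mu_j(K_\rho)\ge c_jn\rho^{p/2}$.*

*(b) Uniformly over central $\rho,\rho'$ and $j\le2$,*
$$\|J_\rho\|\le\delta_n\nu(\rho),\qquad\|\partial^jJ_\rho\|_F+|\operatorname{tr}\partial^jJ_\rho|\le C\nu(\rho),$$
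$$\tfrac12\operatorname{tr}(J_\rho J_{\rho'})=\nu(\rho)\nu(\rho')\{R(u-u')+O(\delta_n)\}.$$
*Moreover, $\mu_i(K_\rho)\ge c(1+n\rho^{p/2})$ for $i\le2(\log n)^2$.*

*(c) Call a pair of points close if their distance is at most $n^{-2/p}e^{L^2}$. The close pairs are disjoint, and there are at most $k_n/2$ of them. For fine $\rho$, the off-diagonal entries of $K_\rho$ and $\partial K_\rho$ are tiny except at close pairs. The entry $K_e$ of a close pair $e$ satisfies $K_e\le1-e^{-L^3}$. For $\rho\le\rho_0$, $K_\rho-I$ is tiny.*

*(d) For $\rho_0\le\rho\le\bar\rho$, $K_\rho\succeq\varepsilon_0I$, where $\varepsilon_0=\exp(-n^6)$.*

*Proof.* (a) Use grids of cubes of side $\sqrt\rho$, for dyadic $\rho$ down to $n^{-2/p}$. By Chernoff's inequality and a union bound, each cube contains at most $C(n\rho^{p/2}+\log n)$ points. This bounds the row sums of $K_\rho$. Other scales follow because the entries increase with $\rho$.

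Next take $j$ disjoint sets of positive probability, with indicator vectors $\mathbf 1_1,\dots,\mathbf 1_j$. The matrix $(n^{-2}\mathbf 1_a^TK_{\bar\rho}\mathbf 1_b)$ converges in probability, and its limit is positive definite because $\varphi_{\bar\rho}>0$. Thus $\mu_j(K_{\bar\rho})\ge c_jn$, and Lemma 1(a) applies.

(b) Let $\Pi(h)=\sum_{i\ne j}e^{-|z_i-z_j|^2/h}$ for $\rho_1/2\le h\le\rho_2$. By C1, $\int f(z)f(z+t)dz=\|f\|_2^2+O(|t|^{\alpha_0})$. Therefore
$$E\Pi(h)=n^2\|f\|_2^2(\pi h)^{p/2}\{1+O(\delta_n)\}.$$
The variance is at most $C(n^2h^{p/2}+n^3h^p)$, so the relative variance is at most $Ce^{-pL^2/2}$. Apply Chebyshev's inequality, with relative tolerance $e^{-pL^2/8}$, on a geometric grid of ratio $1+e^{-pL^2/8}$. Since $\Pi$ is monotone, $\Pi(h)/E\Pi(h)=1+O(\delta_n)$ uniformly.

Now $\operatorname{tr}\{(K_\rho-I)(K_{\rho'}-I)\}=\Pi\{\rho\rho'/(\rho+\rho')\}$, which gives the trace formula for $q=0$. Compression by $Q$ changes this trace by at most $3q\|K_\rho\|\|K_{\rho'}\|$. By (a), $\|J_\rho\|\le\|K_\rho\|\le\delta_n\nu(\rho)$, so the formula holds for every $q$.

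We also have $\|\partial^j(K_\rho-I)\|_F^2\le C\Pi(\rho)$. This matrix has zero trace, so its compression has trace at most $Cq\nu(\rho)$ in modulus. Finally, the bound on $\mu_i$ follows from
$$cn(1+n\rho^{p/2})\le\|K_\rho\|_F^2\le i\|K_\rho\|^2+n\mu_i(K_\rho),$$
because $i\|K_\rho\|^2$ is of smaller order than the left side.

(c) The expected number of close pairs is $O(e^{pL^2})$. The expected number of overlapping close pairs is $O(e^{2pL^2}/n)$. The expected number of pairs with squared distance below $n^{-4/p}e^{-L^2}$ is $O(e^{-pL^2/2})$. The claims follow from Markov's inequality, since $\exp(-ce^{L^2})$ is tiny.

(d) On $|\omega|^2\le n/\rho_0$ we have $\varphi_\rho\ge e^{-\bar\rho n/(4\rho_0)}\varphi_{\rho_0}$. The remaining frequencies make a tiny contribution to $K_{\rho_0}$, and $K_{\rho_0}-I$ is tiny. ∎

From now on we condition on $(X,Z)$ in this event. All bounds are uniform over the event.

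For central scales, write $s=\tau\nu(\rho)$ and $s'=\tau'\nu(\rho')$. Lemma 2(b) gives
$$\tfrac12\|xI+\tau J_\rho-\tau'J_{\rho'}\|_F^2=\tfrac{m}2x^2+s^2+s'^2-2ss'R(u-u')+O(\delta_n)(mx^2+s^2+s'^2),\tag{A.1}$$
$$\tfrac12\|xI+\tau(h_2J_\rho+h_3\partial J_\rho)\|_F^2=\{1+O(\delta_n)\}\Big[\tfrac m2x^2+s^2\big\{(h_2+\tfrac p4h_3)^2+\tfrac p8h_3^2\big\}\Big].\tag{A.2}$$
To obtain (A.2), note that $\partial\nu=p\nu/4$ and that $J_\rho/\nu(\rho)$ has a bounded second derivative in Frobenius norm. Then apply the trace formula to difference quotients with step $\delta_n^{1/4}$.

When $\tau_*>0$, Lemma 2(a) and C2 also give
$$\|\Sigma_*-I\|\le Cs_*e^{-pL^3/4}\log n,\qquad\|\Sigma_*\|\le C(s_*/S)\log n.\tag{A.3}$$

### A.3. Localization and expansion of the likelihood

Let $e^{\eta_1}\ge\dots\ge e^{\eta_m}$ be the eigenvalues of $\Sigma_*^{-1/2}\Sigma\Sigma_*^{-1/2}$, where $\Sigma=\Sigma(\theta)$. Define
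$$\Psi=\Psi(\theta)=\sum_j\log\cosh(\eta_j/2),\qquad\Lambda=e^{l(\theta)-l(\theta_*)}.$$
A Gaussian integral gives $E_*\Lambda^{1/2}=e^{-\Psi/2}$. Controlling a likelihood through this affinity and a maximal inequality follows Ibragimov and Has'minskii (1981). Both tools also appear in Qaqish et al. (2026).

The summands of $\Psi$ are of order $\min(\eta_j^2,|\eta_j|)$, and
$$c\,e^{\eta_j}\le\mu_j(\Sigma)\le\|\Sigma_*\|e^{\eta_j}.\tag{A.4}$$
Separating the indices with $\eta_j>1$ gives $\Sigma-\Sigma_*=B_1+B_2$, where
$$\|B_1\|_F^2\le C\Psi\|\Sigma_*\|^2,\qquad\operatorname{rank}B_2\le C\Psi.\tag{A.5}$$
We combine this with the Eckart–Young bound
$$\|B\|_F^2\le\|B-B'\|_F^2+\operatorname{rank}(B')\|B\|^2.\tag{A.6}$$

**Lemma 3.** *There is a constant $A$ such that, with probability tending to one, every $\theta\in\Omega$ with $l(\theta)\ge l(\theta_*)-\log n$ belongs to $\Omega_A=\{\theta\in\Omega:\Psi(\theta)\le A\log n\}$.*

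*Proof.* First let $n^{-3}\le v\le\varepsilon_0^{-2}$. We split this set into $n^C$ classes such that $\Sigma\preceq(1+1/n)\Sigma'$ for any two members of a class.

For $\rho\le\rho_0$, it suffices to use a geometric grid in $v$, by Lemma 2(c). For $\rho\ge\rho_0$, Lemma 1(b) with $T=10+8n^6$ and Lemma 2(d) give $\pm\partial K_\rho\preceq n^CK_\rho$. We may therefore use intervals in $u$ of length $n^{-C-2}$. For each of $\tau$ and $\sigma^2$, use a grid of ratio $1+n^{-2}$ on $[\varepsilon_0^3,\varepsilon_0^{-2}]$, together with the single interval $[0,\varepsilon_0^3]$. That interval is short enough because $\Sigma\succeq n^{-3}\varepsilon_0I$.

Suppose that a class contains a matrix $\Sigma'$ with $\Psi>A\log n$, and put $\Sigma^+=(1+1/n)\Sigma'$. Every member of the class has $l(\Sigma)\le l(\Sigma^+)+1$, and $\Psi(\Sigma^+)\ge A\log n-1$. By Markov's inequality,
$$P\{l(\Sigma^+)\ge l(\theta_*)-\log n-1\}\le Cn^{(1-A)/2}.$$
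For large $A$, a union bound proves the claim in this range of $v$.

For fixed $\tau/v$ and $\rho$, $l$ is unimodal in $v$. With probability tending to one, all these modes lie in $[n^{-2},2n/\varepsilon_0]$. Hence, if a point outside the range satisfied the likelihood inequality, so would a point with $v=n^{-3}$ or $v=\varepsilon_0^{-2}$. At such a point $\Psi\ge cn$ by (A.4), which has just been excluded. ∎

**Lemma 4.** *For large $n$:*

*(a) If $\theta\in\Omega_A$ and $\rho$ is central, then $\|\Sigma-\Sigma_*\|_F\le M_n\|\Sigma_*\|$.*

*(b) If $\theta\in\Omega_A$ and $\rho$ is coarse, then $\tau\le n^5\sigma^2$.*

*(c) Let $\rho$ be fine and $w=v$, or let $\rho$ be coarse, $\tau\le n^5\sigma^2$ and $w=\sigma^2$. If $\Psi\le k_n$, then*
$$n(w-1)^2+s_*^2\le C\Psi\|\Sigma_*\|^2+1.$$

*Proof.* (a) For $j=\lceil(\log n)^2\rceil$ we must have $\eta_j\le1$. Lemma 2(a,b) and (A.4) then give
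$$\|\Sigma\|\le C\mu_j(\Sigma)\log n\le C\|\Sigma_*\|\log n.$$
Now apply (A.5) and (A.6) to $B=\Sigma-\Sigma_*$.

(b) Suppose that $\tau>n^5\sigma^2$. By Lemma 1(c), at least half of the eigenvalues of $\Sigma$ are at most $2\tau n^{-5}$. If $\tau\le n^4$, then (A.4) gives $\Psi\ge cn$. If $\tau>n^4$, fix an integer $j>A$. Lemma 2(a) gives $\mu_j(\Sigma)\ge n^4$, while $\|\Sigma_*\|\le n$. Thus $\Psi\ge j\log n$. Both conclusions contradict $\theta\in\Omega_A$.

(c) By Lemmas 1(c) and 2(c), $\Sigma-wI$ is a matrix of rank at most $k_n$ plus $w$ times a tiny matrix. Apply (A.5) and (A.6) to $B=wI-\Sigma_*$. This gives
$$\|B\|_F^2\le C\Psi\|\Sigma_*\|^2+Ck_n\{(w-1)^2+\|\Sigma_*-I\|^2\}+w^2/n .$$
By (A.1), the left side is at least $c\{n(w-1)^2+s_*^2\}$. The middle term is of smaller order than this, by (A.3). The last term is at most $2\{1+(w-1)^2\}/n$. ∎

We also need a local expansion. For symmetric $H$ and $t\ge1$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
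$$P(|g^THg-\operatorname{tr}H|>t\|H\|_F)\le2e^{-ct}.$$
Each family of matrices used below is the image of a box in at most three dimensions, with sides and Lipschitz constant bounded by $n^C$. A net and a union bound therefore show that, with probability tending to one,
$$|g^THg-\operatorname{tr}H|\le C\|H\|_F\log n+1/n\quad\text{throughout the family.}\tag{A.7}$$

Put $E=\Sigma_*^{-1/2}\Sigma\Sigma_*^{-1/2}-I$. Then
$$2\log\Lambda=-\log|I+E|+g^TEg-g^TE^2(I+E)^{-1}g .$$
Suppose that $\|E\|_F\le M_n$ and $\|E\|\le\delta_n$ throughout a family. Expanding the determinant and applying (A.7) to the last term gives, uniformly,
$$l(\theta)-l(\theta_*)=\tfrac12(g^TEg-\operatorname{tr}E)-\tfrac14\|E\|_F^2+O(\delta_n).\tag{A.8}$$

### A.4. Strong signals

Suppose that the signal is strong. By Lemma 4(b,c) and (A.3), $\Omega_A$ contains only central scales. In particular it contains no point with $\tau=0$, since such a point can be assigned a fine scale. Lemma 3 then gives $D_n\ge2\log n$ with probability tending to one.

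Let $h_2=\tau/\tau_*-1$, $h_3=\rho/\rho_*-1$ and $h'=(h_2,h_3)$. On $\Omega_A$, Lemma 4(a) and (A.3) give $\|\Sigma-\Sigma_*\|_F\le M_ns_*/S=o(s_*)$. By (A.1), this forces $s/s_*\to1$ and then $R(u-u_*)\to1$. Hence $h'\to0$ uniformly. Taylor's formula and (A.2) now give
$$\|\Sigma-\Sigma_*\|_F\ge cs_*|h'|-Cs_*|h'|^2.$$
It follows that $|h'|\le M_n/S$ on $\Omega_A$.

Write $\Sigma=wI+\tau H_\rho$, where $(w,H_\rho)=(v,J_\rho)$ if $s_*\le\rho_*^{-p/4}$, and $(w,H_\rho)=(\sigma^2,Q^TK_\rho Q)$ otherwise. Put $h_1=w-w_*$, so that $h=(h_1,h_2,h_3)$ is an invertible affine function of $\theta$. Let $\tilde H_\rho=\tau_*\Sigma_*^{-1/2}H_\rho\Sigma_*^{-1/2}$. For $|u-u_*|\le1/(40\log n)$ and $j\le2$,
$$\|\partial^j\tilde H_\rho\|\le M_n,\qquad\|\partial^j\tilde H_\rho\|_F\le M_nS.\tag{A.9}$$
The first bound follows from Lemma 1(b) with $T=40\log n$, because $\tau_*Q^TK_{\rho_*}Q\preceq\Sigma_*$. The second follows from Lemma 2(b) when $H_\rho=J_\rho$, and from Lemma 1(b,c) otherwise.

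Thus on $\Omega_A$ we have $E=h_1\Sigma_*^{-1}+E'$, with $\|E'\|\le\delta_n$ and $\|E'\|_F\le M_n$. Since $\operatorname{tr}\Sigma_*\le n$, at least half of the eigenvalues of $\Sigma_*^{-1}$ exceed $1/3$. Weyl's inequality and $\Psi\le A\log n$ therefore force $h_1\to0$. Then $\|E\|\to0$, so $\|E\|_F^2\le C\Psi$, and hence $\sqrt n|h_1|\le M_n$. We have shown that $\Omega_A$ is contained in a compact box
$$\mathcal B=\{\sqrt n|h_1|,\ S|h_2|,\ S|h_3|\le M_n\}\subset\Omega .$$

Let $E_h=h_1\Sigma_*^{-1}+h_2\tilde H_{\rho_*}+h_3\partial\tilde H_{\rho_*}$. The information $\mathcal I$ and the score $W$ for $h$ satisfy
$$h^T\mathcal Ih=\tfrac12\|E_h\|_F^2,\qquad h^TW=\tfrac12(g^TE_hg-\operatorname{tr}E_h).$$
By (A.2) and (A.3), $S|h'|\le M_n\|E_h\|_F$. By (A.9) and the triangle inequality, also $\sqrt n|h_1|\le M_n\|E_h\|_F$. Consequently $\|E_h\|\le\delta_n\|E_h\|_F$ for every $h$. Diagonalizing $E_h$ and applying Lyapunov's theorem and the Cramér–Wold device gives $\mathcal I^{-1/2}W\Rightarrow N(0,I_3)$.

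On $\mathcal B$, (A.9) gives $\|E-E_h\|_F\le M_n/S$, which is negligible. By (A.7) and (A.8),
$$l(\theta)-l(\theta_*)=h^TW-\tfrac12h^T\mathcal Ih+O(\delta_n)$$
uniformly on $\mathcal B$. After enlarging $M_n$, the point $\mathcal I^{-1}W$ belongs to $\mathcal B$ with probability tending to one. The global maximizer therefore exists and satisfies
$$\mathcal I^{1/2}\hat h=\mathcal I^{-1/2}W+o_p(1).$$
An affine change of parameters only rotates this normalized vector, so (3.1) holds for strong signals.

The bounds above also place $(\mathcal I^{-1})_{22}$ and $(\mathcal I^{-1})_{33}$ between $(\log n)^{-C}S^{-2}$ and $(\log n)^CS^{-2}$, with $C$ independent of the subsequence. This gives (2.1) for strong signals.

### A.5. Weak signals: fine and coarse scales

In this subsection and the next, the signal is weak. By (A.3), $\|\Sigma_*-I\|$ is negligible. Lemma 3 locates the maximizer only up to a likelihood error of order $\log n$, while the competing peaks have height of order $L$. The next lemma gives the finer control needed at the two ends of the range.

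**Lemma 5.** *Over the points of $\Omega_A$ with $\rho\in[\rho_0,\rho_1]\cup[\rho_2,\bar\rho]$,*
$$\sup\{l(\theta)-l(\theta_*)\}\le-cs_*^2+O_p(\log L).$$

*Proof.* We use coordinates $(x_0,x_1,u)$, with $w=1+x_0/\sqrt n$ and $|x_0|\le\log n$.

- For coarse scales, write $\Sigma=wQ^T(I+\lambda K_\rho)Q$ with $0\le\lambda\le n^5$, and put $x_1=\log(1+n\lambda)$.
- For fine scales, write $\Sigma=w(I+aJ_\rho)$ with $0\le a\le1$, and put $x_1=\log\{(a+\varepsilon_1)/(1-a+\varepsilon_1)\}$, where $\varepsilon_1=e^{-L^3}$.

By Lemma 4, these two boxes contain all the points in question. Each side of each box has length at least one.

Let $\Gamma=\sum_i\|\Sigma^{-1/2}(\partial_i\Sigma)\Sigma^{-1/2}\|_F^2$, summed over the three coordinates. Apply the Sobolev embedding $W^{1,4}\subset C^0$ on unit cubes of $\mathbb R^3$ to $\Lambda^{3/16}$. On either box,
$$\sup\Lambda^{3/4}\le C\int\Lambda^{3/4}(1+|\nabla l|^4).$$
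By the Cauchy–Schwarz inequality, the expectation of the integrand is at most $(E_*\Lambda^{1/2})^{1/2}\{E_\theta(1+|\nabla l|^4)^2\}^{1/2}$. Under $\theta$ the scores are centered Gaussian quadratic forms, so $E_\theta|\nabla l|^8\le C\Gamma^4$. Hence
$$E_*\sup\Lambda^{3/4}\le C\int e^{-\Psi/4}(1+\Gamma)^2.\tag{A.10}$$

*Lower bounds on $\Psi$.* Lemma 4(c) gives $\Psi\ge c(x_0^2+s_*^2)-C$. This remains true when $\Psi>k_n$, because $x_0^2+s_*^2\le M_n$.

Let $\beta_1\ge\beta_2\ge\cdots$ be the $k_n$ largest eigenvalues of $\lambda K_\rho$ in the coarse case. In the fine case let them be the numbers $aK_e$, over the close pairs. Put $\Delta=\sum_j\min(\beta_j,1)^2$. Interlacing and (A.4) give
$$\eta_j\ge\log(1+\beta_{j+q})-C\varepsilon_2,\qquad\varepsilon_2=n^{-1/2}\log n+\|\Sigma_*-I\|.$$
By (A.3), $k_n\varepsilon_2^2\to0$. Therefore $\Psi\ge c\Delta-C$.

In the coarse case, Lemma 2(a) also gives $\mu_1(\Sigma)\ge c\,e^{x_1-pL^2/2}$, so $\Psi\ge cx_1-CL^2$.

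*Upper bounds on $\Gamma$.* Write $\Sigma=Q^TVQ$, with $V$ the corresponding $n\times n$ covariance. Replacing $\Sigma$ by $V$ can only increase $\Gamma$, since $V^{1/2}Q\Sigma^{-1/2}$ has orthonormal columns. The contribution of $x_0$ is bounded.

In the coarse case, Lemma 1(c) gives $\|\lambda K_\rho(I+\lambda K_\rho)^{-1}\|_F^2\le\Delta+1$. Since $d\lambda/dx_1=\lambda+1/n$ and $\|K_\rho\|_F\le n$, the contribution of $x_1$ is at most $C(1+\Delta)$. For $u$, apply Lemma 1(b) with $T=10+4x_1$, and note that $e^{-x_1}\lambda\|K_{\rho/2}\|_F\le1$. The contribution is at most $C(1+x_1)^2(1+\Delta)$.

In the fine case, Lemma 2(c) lets us discard the tiny entries, because the resulting matrix is bounded below by $w\varepsilon_1I$. Then $V/w$ has fixed eigenvectors, and its eigenvalues other than $1$ are $1\pm aK_e$. Since $1-aK_e\ge\max(1-a,\varepsilon_1)$,
$$|\partial_{x_1}\log(1\pm aK_e)|\le2(a+\varepsilon_1)K_e,\qquad|\partial\log(1\pm aK_e)|\le aK_e\{1+\log(1/K_e)\}.$$
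Pairs with $K_e\ge1/k_n$ contribute at most $CL^4\Delta+C$ to $\Gamma$. The other pairs contribute at most $C$.

In both cases, therefore, $\Gamma\le C(L^2+\Psi)^2(1+\Psi)$. The integrand in (A.10) is then at most $CL^8e^{-\Psi/8}$. The range of $u$ has length $O(L^2)$, and in the fine case the range of $x_1$ has length $O(L^3)$. The lower bounds on $\Psi$ now show that the integral is at most $L^Ce^{-cs_*^2}$. Markov's inequality completes the proof. ∎

### A.6. Weak signals: central scales

Write $v=1+x\sqrt{2/m}$ and $s=\tau\nu(\rho)$, and let
$$\mathcal B=\{|x|\le M_n,\ 0\le s\le M_n,\ \rho\text{ central}\}.$$
For a large enough $M_n$, this compact subset of $\Omega$ contains the central part of $\Omega_A$, by Lemma 4(a) and (A.1). On $\mathcal B$, both $\|E\|$ and $\|E-(\Sigma-\Sigma_*)\|_F$ are negligible. Define
$$F=\frac{|g|^2-m}{\sqrt{2m}},\qquad\xi(u)=\frac{g^TJ_\rho g-\operatorname{tr}J_\rho}{2\nu(\rho)}.$$
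By (A.1), (A.7) and (A.8), uniformly on $\mathcal B$,
$$l(\theta)=C_n+xF-\tfrac12x^2+s\{\xi(u)+s_*R(u-u_*)\}-\tfrac12s^2+O(\delta_n),\tag{A.11}$$
where $C_n$ is random but does not depend on $\theta$.

Let $\zeta$ be a centered stationary Gaussian process with covariance $R$. This function is a covariance because it gives the inner products of the normalized functions $e^{-|z|^2/\rho}$ in $L^2(\mathbb R^p)$. Since $R$ is smooth, $\zeta$ has smooth paths.

**Lemma 6.** *For each fixed $k$, one can construct $\zeta$ and an independent $N_0$ so that, with probability tending to one,*
$$|F-N_0|+\sup_{\rho\ \mathrm{central}}|\xi(u)-\zeta(u)|\le C(\log n)^{-k}.$$

*Proof.* Take a grid $(u_i)$ of spacing $(\log n)^{-k-1}$. It has at most $M_n$ points. The components of $\mathbf F=(F,\xi(u_1),\xi(u_2),\dots)$ have the form $g^TH_ig-\operatorname{tr}H_i$, with $\|H_i\|_F\le C$ and $\|H_i\|\le\delta_n$. Let $(R_{ij})$ be the covariance matrix of $\mathbf N=(N_0,\zeta(u_1),\zeta(u_2),\dots)$.

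We use Gaussian interpolation, as in Nourdin and Peccati (2012, Chapter 6). Differentiate $E\phi(\sqrt t\,\mathbf F+\sqrt{1-t}\,\mathbf N)$ in $t$, with $\mathbf N$ independent of $g$, and integrate by parts. This gives
$$|E\phi(\mathbf F)-E\phi(\mathbf N)|\le\tfrac12\sum_{i,j}\|\partial_{ij}\phi\|_\infty\,E|2g^TH_iH_jg-R_{ij}| .$$
Each expectation on the right is negligible. Indeed, the mean of $2g^TH_iH_jg$ is $R_{ij}+O(\delta_n)$ by Lemma 2(b), and its variance is at most $8\|H_i\|^2\|H_j\|_F^2$.

Let $\varepsilon=(\log n)^{-k}$, and let $B^\varepsilon$ denote the closed $\varepsilon$-neighborhood of a closed set $B$ in the maximum norm. Convolve the indicator of $B^\varepsilon$ with a product of smooth densities supported on $[-\varepsilon,\varepsilon]$. The resulting $\phi$ has second derivatives at most $C\varepsilon^{-2}$. Hence
$$P(\mathbf F\in B)\le P(\mathbf N\in B^{2\varepsilon})+\delta_n\quad\text{for all }B.$$
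By Strassen's (1965) theorem, this inequality yields a coupling with $P(|\mathbf F-\mathbf N|_\infty>2\varepsilon)\le\delta_n$.

Extend $\mathbf N$ to the whole process. With probability tending to one, $\sup|\xi'|\le C\log n$ by (A.7), and $\sup|\zeta'|\le\log n$ by the Gaussian tail of its supremum on unit intervals. This controls the points between grid points. ∎

Choose $k$ so large that substituting $N_0$ and $\zeta$ in (A.11) makes an error $o_p(1)$. Put
$$\zeta_*(u)=\zeta(u)+s_*R(u-u_*).$$
We will see that $\max\zeta_*\to\infty$ in probability, where the maximum is over central scales. The maximizer under $\tau=0$ has $\sigma^2=|y|^2/m$ and belongs to $\mathcal B$ with probability tending to one. Completing squares, and enlarging $M_n$ if necessary, shows that a maximizer over $\mathcal B$ satisfies
$$\hat x=N_0+o_p(1),\qquad\hat s=\zeta_*(\hat u)+o_p(1),$$
$$2\Big(\sup_{\mathcal B}l-l_0\Big)=(\max\zeta_*)^2+o_p(1)=\zeta_*(\hat u)^2+o_p(1).\tag{A.12}$$

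It remains to locate the maximum of $\zeta_*$. Let $\mathcal W=\{|u-u_*|\le L^2\}$, which is empty if $\tau_*=0$ and is otherwise central by C2. A union bound over unit intervals gives $\sup_{\mathcal W}|\zeta|=O_p(\sqrt{\log L})=o_p(b_n)$. When $\tau_*>0$, put $N_1=\zeta(u_*)$ and $N_2=\sqrt{8/p}\,\zeta'(u_*)$.

*Outside $\mathcal W$.* We use the following result of Leadbetter et al. (1983, Sections 8.2 and 9.2). Let a centered stationary Gaussian process have covariance $R(t)=1-\lambda_2t^2/2+o(t^2)$ at zero, with $R(t)\log t\to0$ at infinity. For disjoint intervals $I_j\subset[0,1]$, as $T\to\infty$, the variables
$$\tfrac12\Big(\max_{TI_j}\zeta\Big)^2-\log\frac{T\sqrt{\lambda_2}}{2\pi}$$
are asymptotically independent, with limiting distribution functions $\exp(-|I_j|e^{-x})$.

Here $\lambda_2=p/8$ and $T=(4/p)\log n-2L^2$, so that $2\log\{T\sqrt{\lambda_2}/(2\pi)\}=d_n+o(1)$. Deleting $\mathcal W$ does not affect these limits, and $\zeta_*-\zeta$ is negligible outside $\mathcal W$. Let $\check u\notin\mathcal W$ be any point at which $\zeta_*$ is within $o_p(1/b_n)$ of its maximum outside $\mathcal W$. Comparing the maxima over two complementary intervals gives
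$$\Big(-\frac{p\check u}{4\log n},\ \zeta_*(\check u)^2-d_n\Big)\Rightarrow(U,2G).\tag{A.13}$$
In particular, the outside maximum is $b_n+o_p(1)$.

The limit in (A.13) is independent of $(N_0,N_1,N_2)$. To see this, note that the process
$$\zeta(u)-R(u-u_*)\zeta(u_*)+(8/p)R'(u-u_*)\zeta'(u_*)$$
is independent of these three variables, and differs from $\zeta$ by $O_p(\delta_n)$ outside $\mathcal W$.

*Inside $\mathcal W$.* If $s_*\le b_n/2$, the inside maximum is at most $b_n/2+o_p(b_n)$, and the outside maximum wins.

Now suppose that $s_*>b_n/2$. Let $u_*+t$ be a point at which $\zeta_*$ is within $o_p(1/s_*)$ of its inside maximum. Comparison with $u_*$ gives $s_*\{1-R(t)\}=o_p(s_*)$, so $t=o_p(1)$. Taylor's formula gives
$$\zeta_*(u_*+t)=s_*+N_1+t\zeta'(u_*)-\tfrac p{16}s_*t^2\{1+o_p(1)\}.$$
Therefore
$$s_*t=\sqrt{8/p}\,N_2+o_p(1),\qquad\max_{\mathcal W}\zeta_*=s_*+N_1+o_p(1).\tag{A.14}$$

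In all cases, up to an event of vanishing probability, $\hat u\in\mathcal W$ if and only if $N_1>-\kappa$. For $\tau_*=0$ this event is read as empty. By (A.12), the point $\hat u$ satisfies (A.14) when it lies in $\mathcal W$, and (A.13) otherwise.

### A.7. Proofs of Theorems 1–3

For strong signals, the claims were proved in Appendix A.4. Suppose that the signal is weak. We first show that the global maximizer lies in $\mathcal B$.

By (A.12) and (A.13), $\sup_{\mathcal B}l\ge l_0+L-O_p(1)$. For $\rho\le\rho_0$, the matrix $\Sigma$ is within a factor $1\pm n^{-2}$ of $vI$, so $l\le l_0+o(1)$ there. Points outside $\Omega_A$ are excluded by Lemma 3.

Lemma 5 covers the remaining fine and coarse points. If $s_*^2\ge\sqrt L$, their likelihood is below $l(\theta_*)$ with probability tending to one. If $s_*^2<\sqrt L$, then $l(\theta_*)\le l_0+O_p(\sqrt L)$ by (A.11), and their likelihood is at most $l_0+O_p(\sqrt L)$. In both cases they are excluded. Hence the supremum is attained, and (A.12)–(A.14) describe $\hat\theta$ and $D_n$.

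On $\mathcal B$, both $\tau$ and $v-1$ are negligible. Also $\hat s\to\infty$ in probability. This proves the first assertions of Theorem 1.

Next, $T_n=\hat x+o_p(1)=N_0+o_p(1)$. On $\{\hat u\in\mathcal W\}$, use (A.14) and the identity $\hat s=s_*(\hat\tau/\tau_*)(\hat\rho/\rho_*)^{p/4}$. They give
$$s_*(\hat\rho/\rho_*-1)=\sqrt{8/p}\,N_2+o_p(1),\qquad s_*(\hat\tau/\tau_*-1)=N_1-\sqrt{p/2}\,N_2+o_p(1).$$
Off this event, if $\tau_*>0$, we have $|\log(\hat\rho/\rho_*)|>L^2$. Thus $\mathcal A_n$ agrees asymptotically with $\{N_1>-\kappa\}$. This proves the rest of Theorem 1 and (3.2). Together with (A.13), it also proves (3.3).

Let $\kappa=\infty$. In the coordinates $h=(v-1,\tau/\tau_*-1,\rho/\rho_*-1)$, equation (A.2) shows that the information form is $1+o(1)$ times the squared length of
$$\Big(\sqrt{m/2}\,h_1,\ s_*(h_2+ph_3/4),\ s_*\sqrt{p/8}\,h_3\Big).$$
At $\hat\theta$ this vector is $(N_0,N_1,N_2)+o_p(1)$. This proves (3.1). It also proves (2.1), since $S=s_*$ for weak signals and large $n$.

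Finally, let $\tau_*=0$. By (3.3), $\hat\tau=\{b_n+o_p(1)\}/\nu(\hat\rho)$. Since $\nu(\rho)$ is a constant times $n\rho^{p/4}$, the joint limit in (2.2) follows. Moreover,
$$\sqrt n(\hat\sigma^2-1)=\sqrt2\,T_n-\sqrt n\,\hat\tau .$$
The term $\sqrt n\,\hat\tau$ tends to zero on the part of the limit where $U<1/2$, and to infinity where $U>1/2$. Since $U$ is independent of $N_0$, the second limit in (2.2) follows. The last assertion holds because $P(1-U<\varepsilon)>0$ for every $\varepsilon>0$. ∎

### A.8. Proofs of Theorems 4 and 5

Every sequence in $\Theta_n(\kappa)$ satisfies C2. Theorem 3 therefore shows that REML attains the bound in Theorem 4.

For the power of the test, first let $\kappa>-\infty$. On $\mathcal A_n$, $D_n-d_n\to\infty$ in probability, by (A.12) and (A.14), or by Appendix A.4 for strong signals. If $\kappa<\infty$, then on the complement of $\mathcal A_n$ the conditional rejection probability tends to $\alpha$, by (3.3). The limiting power is thus $\Phi(\kappa)+\alpha\{1-\Phi(\kappa)\}$. The case $\kappa=-\infty$ gives the size.

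For the lower bounds we truncate the likelihood ratios, a standard device in minimax testing (Ingster and Suslina, 2003). We may take $\beta=0$ to be known. The likelihood ratios are then those of the model with $q=0$.

Choose $u_1,\dots,u_N$ with spacing $L^2$ in $[-\gamma_2\log n,-\gamma_1\log n]$, with $N$ of order $L^{-2}\log n$. Let $P_j$ correspond to the point of $\Theta_n(\kappa)$ with $\rho=e^{u_j}$. Let $P_0$ correspond to $\tau=0$ and $\sigma^2=1$. Put
$$s=b_n+\kappa,\qquad\Lambda_j=\frac{dP_j}{dP_0},\qquad\bar\Lambda=\frac1N\sum_j\min(\Lambda_j,N/L).$$

We claim that $\bar\Lambda\to1-\Phi(\kappa)$ in $P_0$-probability. By (A.11) and Lemma 6,
$$\log\Lambda_j=s\zeta(u_j)-s^2/2+o_p(1)$$
uniformly in $j$. The correlations among the $\zeta(u_j)$ are negligible and $N\le\log n$. Their joint law is therefore within $o(1)$ in total variation of that of independent standard normals.

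For independent normals, the truncated average has variance at most $1/L$. By a change of measure, its mean is
$$E\min\{1,\,(N/L)e^{-s^2/2-sN_1}\}.$$
Since $\log(N/L)=L+O(\log L)$ and $s^2/2=L+\kappa b_n+\kappa^2/2$, this mean tends to $P(N_1<-\kappa)$. The claim follows.

For any estimator $\tilde\rho$, the events $\mathcal E_j=\{|\log\tilde\rho-u_j|\le1\}$ are disjoint. Hence
$$\frac1N\sum_jP_j(\mathcal E_j)\le\frac1N\sum_jE_0(\Lambda_j-N/L)_++\frac1L\sum_jP_0(\mathcal E_j)\le1-E_0\bar\Lambda+\frac1L .$$
By Fatou's lemma, the upper limit of the right side is at most $\Phi(\kappa)$. This proves Theorem 4.

For any test $\phi$ of asymptotic level $\alpha$,
$$\frac1N\sum_jE_j(1-\phi)\ge E_0\{\bar\Lambda(1-\phi)\}\ge\{1-\Phi(\kappa)\}(1-\alpha)-o(1).$$
Its minimum power over $\Theta_n(\kappa)$ is therefore at most $\alpha+(1-\alpha)\Phi(\kappa)+o(1)$. This completes the proof of Theorem 5. ∎
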